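\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bI{\mathbb I}
\def\Dcal{\mathcal D}
\def\Hcal{\mathcal H}
\def\Mcal{\mathcal M}
\def\Scal{\mathcal S}
\def\one{\mathbf 1}
\def\tr{{\rm trace}}
\def\argmin{\mathop{\rm argmin}}
\def\hat{\widehat}

\begin{document}

\title{Recovering Euclidean Distances in Any Dimension and at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for recovering a Euclidean distance matrix from noisy data typically require a low dimensional embedding, or measure the error on the scale of the largest distances. We show that neither restriction is needed when the noise is multiplicative. A convex program with no tuning parameter recovers almost all distances among $n$ points to small relative error from $O(n)$ noisy distances chosen at random. The points are arbitrary: nothing is assumed about their dimension, spread, conditioning or coherence. From $N\ge n$ measurements with a fixed noise level, the mean squared relative error is of order $\sqrt{n/N}$, and we prove that this is the exact minimax rate. The same estimate adapts to low dimension. Up to logarithmic factors, it attains the minimax rate over all configurations in $\bR^r$, for every $r$ simultaneously.
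\end{abstract}

\section{Introduction}

How accurately can the distances among $n$ objects be recovered from noisy dissimilarity scores? The question underlies multidimensional scaling, molecular structure determination and sensor localization. Let $\Dcal_n$ be the convex cone of Euclidean distance matrices, that is, of matrices $D$ with $d_{ij}=\|z_i-z_j\|^2$ for some points $z_1,\ldots,z_n$. Let $\dim(D)$ be the smallest dimension in which such points exist. Zhang, Wahba and Yuan (2016) considered the case where every entry is observed with additive noise of variance $\sigma^2$. They showed that shrinking all observations by a constant and projecting onto $\Dcal_n$ gives a mean squared error of order $\sigma^2\dim(D)/n$, and they extended the bound to matrices that are close to being low dimensional.

The applications that motivate this result also point beyond it, in three ways. First, the data need not be low dimensional. Hamming distances between molecular sequences, or path lengths in an evolutionary tree, form matrices in $\Dcal_n$ whose dimension can be $n-1$. Second, measurement errors usually grow with the distance being measured. Zhang, Wahba and Yuan (2016) examined one such case by simulation, and log-normal errors are a standard model for dissimilarity judgments (Ramsay, 1977), nuclear magnetic resonance data (Rieping, Habeck and Nilges, 2005) and signal strength ranging (Patwari et al., 2003). A bound in Frobenius norm is then governed by the largest distances, and says nothing about the structure inside a tight cluster. Third, most pairs are often not measured at all.

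We therefore consider the following model. For each pair $e=\{i,j\}$, let
\begin{equation}
\label{eq:model}
x_e=d_e\xi_e,\qquad \bE(\xi_e^{-1})=1,\qquad {\rm var}(\xi_e^{-1})\le\sigma^2,
\end{equation}
where $d_e>0$ and the $\xi_e$s are independent and positive, with laws that may depend on $e$. When they share a common law, the condition on the mean only fixes the unit of length. We observe $x_e$ for $e$ in a set $\Omega$ that contains each pair with probability $\pi_e$, independently of everything else. Any fixed design is covered by taking $\pi_e\in\{0,1\}$. Write $N=\sum_e\pi_e$ for the expected sample size. The error of an estimate $M$ is measured by
\begin{equation}
\label{eq:loss}
L(M,D)={1\over N}\sum_e\pi_e\,s(m_e,d_e)^2,\qquad {\rm where}\quad s(a,b)={a-b\over a+b}=\tanh\left({1\over2}\log{a\over b}\right).
\end{equation}
When $\pi_e\equiv p$, this is the mean squared relative error over all pairs, whether observed or not. The estimate we study is
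\begin{equation}
\label{eq:est}
\hat D\in\argmin_{M\in\Dcal_n}F(M),\qquad F(M)=\sum_{e\in\Omega}\left({m_e\over x_e}-\log m_e\right).
\end{equation}
The criterion is the Itakura--Saito divergence up to an additive constant, and it belongs to the family of stress functions of Chen and Buja (2013). Because the dimension is left free, (\ref{eq:est}) is a convex program.

Our first main result is that
$$
\bE L(\hat D,D)\le C(1+\sigma)\sqrt{n/N}
$$
for every configuration of distinct points and every design. A bounded number of noisy distances per object therefore determines almost all distances to any prescribed relative accuracy. The second is that the same estimate takes advantage of low dimension whenever it is present. Together with a lower bound, these results determine the minimax risk. For log-normal noise of level $\sigma\in[1/n,1]$ and $\pi_e\equiv p$, where $p=1$ or $1/n\le p\le1/2$, the minimax risk over all configurations in $\bR^r$ is
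\begin{equation}
\label{eq:rate}
\min\left\{{\sigma^2r\over pn},\ {\sigma\over\sqrt{pn}}\right\}+{\bI(p<1)\over pn}
\end{equation}
up to logarithmic factors, and $\hat D$ attains it without knowing $r$, $\sigma$ or $p$. When the dimension is unrestricted and $\sigma$ is fixed, no logarithmic factor is lost.

To our knowledge, no polynomial time estimate was previously known to be consistent in relative error over all Euclidean configurations. The minimax theory for classical scaling (Vishwanath and Arias-Castro, 2025) allows general noise, but concerns absolute error in a fixed dimension. Results on distance matrix completion (e.g., Tasissa and Lai, 2019; Li and Sun, 2025) assume low rank and incoherence. Kelner et al. (2023) and Barnes et al. (2024) dispense with incoherence by recovering most of the matrix, but still need low rank. Rank-free bounds, such as those of Srebro and Shraibman (2005) and Chatterjee (2015), are on the scale of the largest entry. The closest guarantee in relative error that we know of is due to Kleinberg, Slivkins and Wexler (2009). They approximate most distances from exact distances to a set of beacons, whose number grows exponentially with the doubling dimension. That the dimension should not matter in principle is suggested by the Johnson--Lindenstrauss lemma. Indyk and Wagner (2017) used it to compress a known Euclidean metric, and Alon et al. (2024) combined it with a count of sign patterns to bound the sample complexity of learning well separated distance comparisons. We also use random projections and sign patterns. On their own, however, they lead to a search over a nonconvex set of low dimensional configurations, whereas our results hold for a convex program.

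Section \ref{sec:meth} derives the deterministic properties of $\hat D$ and of relative errors on which the analysis rests. The risk bounds and the lower bound are in Section \ref{sec:risk}, and Section \ref{sec:comp} discusses computation. Section \ref{sec:proof} contains the proofs. Throughout, $n\ge3$, and $C$ and $c$ denote positive absolute constants whose values may change from line to line.

\section{Scale-Free Kernel Estimation}
\label{sec:meth}

\subsection{Weighted Trace Regularization}

Let $\Dcal_n^+$ consist of the matrices in $\Dcal_n$ whose off-diagonal entries are positive. For $e=\{i,j\}$, let $B_e$ be the symmetric matrix with $y^\top B_ey=(y_i-y_j)^2$. Then $M\in\Dcal_n$ exactly when $m_e=\langle K,B_e\rangle$ for a kernel matrix $K\succeq0$, and (\ref{eq:est}) amounts to minimizing
$$
\tr(G_XK)-\sum_{e\in\Omega}\log\langle K,B_e\rangle,\qquad {\rm where}\quad G_X=\sum_{e\in\Omega}B_e/x_e.
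$$
The first term is a weighted form of the trace penalty in regularized kernel estimation (Lu et al., 2005). The ordinary trace shrinks all distances by the same amount, whereas $\tr(G_XK)$ acts on each distance in its own units.

The ratios $\hat d_e/d_e$ are unbounded, and so is the noise. Nevertheless, $\hat D$ obeys the basic inequality of least squares in terms of the bounded quantities $s(\hat d_e,d_e)$.

\begin{theorem}
\label{th:basic}
The minimum in (\ref{eq:est}) is attained. Every minimizer satisfies $\sum_{e\in\Omega}\hat d_e/x_e=|\Omega|$ and, for every $A\in\Dcal_n^+$,
$$
\sum_{e\in\Omega}s(\hat d_e,a_e)^2\le2\sum_{e\in\Omega}\left(1-{a_e\over x_e}\right)s(\hat d_e,a_e).
$$
\end{theorem}

A similar passage to bounded ratios is familiar from maximum likelihood estimation over convex classes of densities (van de Geer, 2000). The entries of $\hat D$ outside $\Omega$ need not be unique, and our results apply to any measurable choice.

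\subsection{The Geometry of Relative Errors}

Theorem \ref{th:basic} reduces the problem to that of bounding the correlation between noise and a vector of relative errors. Such vectors form a small set, because each is an average of sign vectors generated by points in the plane.

\begin{proposition}
\label{pr:hull}
For every $A\in\Dcal_n^+$ there is a set $\Hcal$ of $\pm1$ vectors indexed by the pairs, with Vapnik--Chervonenkis (VC) dimension at most $Cn$ and $\log|\Hcal|\le Cn\log n$, whose convex hull contains $(s(m_e,a_e))_e$ for every $M\in\Dcal_n$.
\end{proposition}

When $A$ is low dimensional, more is true. Viewed at a single scale, the matrix of relative errors behaves like a matrix of rank $\dim(A)$, no matter how large the dimension or the entries of $M$ are. Write $\|\cdot\|_\ast$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|$ for the nuclear, Frobenius and spectral norms.

\begin{theorem}
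\label{th:nuclear}
Let $A,M\in\Dcal_k$, $r\ge1$ and $R>0$. Suppose that $\dim(A)\le r$ and that all entries of $A$ are at most $R$. Then the matrix $W$ with entries
$$
w_{ij}={m_{ij}-a_{ij}\over m_{ij}+a_{ij}+R}
$$
satisfies $\|W\|_\ast\le C\sqrt r\,\|W\|_{\rm F}$.
\end{theorem}

\section{Estimation Risk}
\label{sec:risk}

We state the upper bounds as oracle inequalities, so the positive numbers $d_e$ in (\ref{eq:model}) need not be exactly Euclidean. The error of approximating them by $A\in\Dcal_n^+$ is
$$
\Delta(A,D)={1\over N}\sum_e\pi_e\left({a_e\over d_e}-1\right)^2.
$$

\subsection{Estimation Error in Arbitrary Dimension}

The cost of predicting the unobserved distances will be
$$
\rho=\min\left\{\nu\sqrt{n\over N},\ {n\log^3n\over N}\right\},\qquad{\rm where}\quad \nu^2={1\over N}\sum_e\pi_e(1-\pi_e)\le1.
$$
For a fixed design, $\rho=0$.

\begin{theorem}
\label{th:free}
Under the model (\ref{eq:model}), for any sampling probabilities with $N>0$ and any $A\in\Dcal_n^+$,
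$$
\bE L(\hat D,D)\le C\left\{(1+\sigma^2)\Delta(A,D)+\sigma\sqrt{n\over N}+\rho\right\}.
$$
In particular, if $D\in\Dcal_n^+$ then $\bE L(\hat D,D)\le C(\sigma\sqrt{n/N}+\rho)$.
\end{theorem}

If $|a/b-1|>\gamma$ with $0<\gamma\le1$, then $|s(a,b)|\ge\gamma/3$. Markov's inequality thus gives the following.

\begin{corollary}
\label{co:linear}
Let $D\in\Dcal_n^+$, $\pi_e\equiv p$ and $0<\gamma\le1$. Among all $n(n-1)/2$ pairs, the expected proportion with $|\hat d_e/d_e-1|>\gamma$ is at most $C(1+\sigma)/(\gamma^2\sqrt{pn})$.
\end{corollary}

Because the dimension is unrestricted, these results cover many dissimilarities that are not usually regarded as Euclidean. Every $\ell_1$ metric, and hence every Hamming or tree metric, is itself a member of $\Dcal_n$ (see, e.g., Deza and Laurent, 1997). On the other hand, the triangle inequality alone would not suffice. Any choice of values $d_e\in[1,2]$ defines a metric, so that for general metrics no pair carries information about another.

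\subsection{Adaptation to Low Dimension}

For molecular or sensor configurations one expects the faster rate $n/N$. The difficulty is that $\hat D$ is not constrained to be low dimensional, while the true points may occupy as many as $n-1$ widely separated scales and may be nearly degenerate at each of them.

\begin{theorem}
\label{th:adapt}
Under the model (\ref{eq:model}), suppose that $\pi_e\equiv p$, $\sigma\ge1/n$ and $\bE(\xi_e^{-1}-1)^4\le\sigma^4$ for all $e$. Then for any $A\in\Dcal_n^+$ such that $\bE x_e\le na_e$ for all $e$,
$$
\bE L(\hat D,D)\le C\left\{(1+\sigma^2)\Delta(A,D)+{\sigma^2\dim(A)\log^5n+\bI(p<1)\log^3n\over pn}\right\}.
$$
\end{theorem}

For $A=D$, the condition on $A$ is merely $\bE\xi_e\le n$. Since $\sigma$ is an upper bound on the noise level, smaller noise is covered by taking $\sigma=1/n$.

\subsection{Minimax Lower Bound}

Consider log-normal noise,
\begin{equation}
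\label{eq:lognormal}
\log\xi_e\sim{\mathcal N}(\sigma^2/2,\sigma^2),\qquad 0<\sigma\le1.
\end{equation}
Here $\bE\xi_e^{-1}=1$, $\bE\xi_e\le3$ and $\bE(\xi_e^{-1}-1)^4\le C\sigma^4$, so the moment conditions of both upper bounds hold with $\sigma$ replaced by $C\sigma$.

\begin{theorem}
\label{th:lower}
Assume (\ref{eq:lognormal}), $\pi_e\equiv p\ge1/n$ and $1\le r\le n$. Then for every estimate $\tilde D$ with nonnegative entries,
$$
\sup_{D\in\Dcal_n^+:\ \dim(D)\le r}\bE L(\tilde D,D)\ge c\left(\min\left\{{\sigma^2r\over pn},\ {\sigma\over\sqrt{pn}}\right\}+{\bI(p\le1/2)\over pn}\right).
$$
\end{theorem}

Theorems \ref{th:free}, \ref{th:adapt} and \ref{th:lower} establish (\ref{eq:rate}). Over the whole of $\Dcal_n^+$, the minimax risk is of the exact order $\sigma/\sqrt{pn}$, and is attained by $\hat D$, in each of the following cases: $\sigma$ is bounded away from zero; $p=1$ and $\sigma\ge n^{-1/2}$; or $\sigma\ge\log^3n/\sqrt{pn}$. In the remaining regimes we have not determined which logarithmic factors, if any, are needed.

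\section{Computation}
\label{sec:comp}

In its kernel form, (\ref{eq:est}) is a determinant maximization problem with a diagonal determinant. It can be solved to a given accuracy in polynomial time by interior point methods (Vandenberghe, Boyd and Wu, 1998). Only modest accuracy is required, and it can be certified by computing one generalized eigenvalue. Write $G_M=\sum_{e\in\Omega}B_e/m_e$.

\begin{proposition}
\label{pr:approx}
Let $\gamma\ge0$, and let $M\in\Dcal_n$ be computed from the data with $F(M)\le F(\hat D)+\gamma|\Omega|$. Then Theorems \ref{th:free} and \ref{th:adapt} hold for $M$, with $C\gamma$ added to their right hand sides. The condition on $F(M)$ holds whenever $m_e>0$ on $\Omega$, $\sum_{e\in\Omega}m_e/x_e=|\Omega|$ and $G_M\preceq(1+\gamma)G_X$.
\end{proposition}

\section{Proofs}
\label{sec:proof}

We use five standard results. In what follows, the $\epsilon_e$s are independent uniform signs, independent of all else.

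\begin{itemize}
\item[(F1)] \emph{Symmetrization and contraction} (Ledoux and Talagrand, 1991; Meir and Zhang, 2003). Let $f_e$, $g_e$ and $\psi$ be bounded nonrandom functions on an index set, and let the $\zeta_e$s be independent and centered. Then $\bE\sup\{\sum\zeta_ef_e-\psi\}\le\bE\sup\{2\sum\epsilon_e\zeta_ef_e-\psi\}$. If the $\zeta_e$s are symmetric and $|f_e(M)-f_e(M')|\le|g_e(M)-g_e(M')|$ for all $e,M,M'$, then $\bE\sup\{\sum\zeta_ef_e-\psi\}\le\bE\sup\{\sum\zeta_eg_e-\psi\}$.

\item[(F2)] \emph{Sign patterns} (Warren, 1968; Goldberg and Jerrum, 1995). Any $k\ge l$ polynomials of degree at most two in $l$ variables take at most $(44k/l)^l$ sign patterns in $\{-,0,+\}^k$.

\item[(F3)] \emph{Dudley's bound for VC classes} (see Vershynin, 2018, Chapter 8). If a set $\Hcal$ of $\pm1$ vectors has VC dimension at most $V$, then $\bE\max_{h\in\Hcal}\sum\epsilon_ec_eh_e\le C(V\sum c_e^2)^{1/2}$ for all real $c_e$s.

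\item[(F4)] \emph{Random partitions.} There is $\Lambda$ with $1\le\Lambda\le C\log n$ such that, for any $t>0$, any set of at most $n$ Euclidean points has a random partition with the following properties. Every part has squared diameter at most $\Lambda t$, and any two points at squared distance at most $2t$ share a part with probability at least $1/2$. Indeed, Charikar et al. (1998) partition finite subsets of $\bR^k$ into parts of diameter at most $b$, separating $y$ and $y'$ with probability at most $C\sqrt k\|y-y'\|/b$. By Johnson and Lindenstrauss (1984), we may take $k\le C\log n$ at the price of a distortion of two.

\item[(F5)] \emph{Matrix Bernstein inequality} (Tropp, 2012). If the $Y_e$s are independent centered symmetric matrices of order at most $n$, with $\|Y_e\|\le b$ and $\|\sum\bE Y_e^2\|\le V$, then $\bE\|\sum Y_e\|^2\le C(V\log n+b^2\log^2n)$.
\end{itemize}

Since $\tanh$ is increasing and subadditive on $[0,\infty]$, the function $|s(\cdot,\cdot)|$ satisfies the triangle inequality. Note also that $|s(a,b)|\le\min\{1,|a/b-1|\}$.

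\begin{proof}[Proof of Theorem \ref{th:basic}]
Along a minimizing sequence, each $m_e$ with $e\in\Omega$ stays in a compact subset of $(0,\infty)$. Embed the objects in $\bR^n$, and translate each connected component of the graph $\Omega$ so that it has a point at the origin. This preserves $F$ and makes the configurations bounded, so the minimum is attained.

The cone $\Dcal_n$ contains $(1+t)\hat D$ for $|t|<1$ and $\hat D+tA$ for $t\ge0$. Differentiating $F$ at $t=0$ gives
\begin{equation}
\label{eq:kkt}
\sum_{e\in\Omega}{\hat d_e\over x_e}=|\Omega|,\qquad{\rm and}\qquad\sum_{e\in\Omega}{a_e\over\hat d_e}\le\sum_{e\in\Omega}{a_e\over x_e}\quad{\rm for\ all\ }A\in\Dcal_n.
\end{equation}
For $A\in\Dcal_n^+$ and $e\in\Omega$, put $u_e=\hat d_e/a_e$, $\omega_e=a_e/x_e$ and $s_e=s(\hat d_e,a_e)\in(-1,1)$. Then
$$
u_e=1+2s_e+{2s_e^2\over1-s_e}\ge1+2s_e,\qquad {1\over u_e}=1-2s_e+{2s_e^2\over1+s_e}\ge1-2s_e+s_e^2.
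$$
By (\ref{eq:kkt}),
\[
0\ge\sum_{e\in\Omega}(\omega_eu_e-1)+\sum_{e\in\Omega}\left({1\over u_e}-\omega_e\right)\ge\sum_{e\in\Omega}\left\{s_e^2-2(1-\omega_e)s_e\right\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:hull}]
For $y_1,\ldots,y_n\in\bR^2$ and $\tau\in\bR$, let $h_{ij}=1$ if $\|y_i-y_j\|^2>\tau a_{ij}$, and $h_{ij}=-1$ otherwise. Let $\Hcal$ be the set of all vectors obtained in this way. Their coordinates are determined by the signs of quadratic polynomials in $l=2n+1$ variables. By (F2), $\log|\Hcal|\le Cn\log n$. Moreover, a set of $k\ge l$ pairs can be shattered only if $2^k\le(44k/l)^l$, which forces $k\le Cn$.

Now let $m_{ij}=\|q_i-q_j\|^2$ with $q_i\in\bR^n$. Take $y_i=\Phi q_i$, where $\Phi$ is a $2\times n$ matrix of independent standard normal variables, and let $\tau$ be an independent $\chi^2_2$ variable. Then $\|y_i-y_j\|^2$ and $\tau a_{ij}$ are independent exponential variables with means $2m_{ij}$ and $2a_{ij}$. Hence $\bP(h_{ij}=1)=m_{ij}/(m_{ij}+a_{ij})$, that is, $\bE h_{ij}=s(m_{ij},a_{ij})$.
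\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nuclear}]
By scaling, assume that $R=1$. Let $z_1,\ldots,z_k\in\bR^r$ be an embedding of $A$ with $z_1=0$, so that $\|z_i\|\le1$. Gaussian kernels are positive semi-definite and $M+A\in\Dcal_k$. Hence the matrix $\Gamma$ with entries
$$
\Gamma_{ij}={1\over1+m_{ij}+a_{ij}}=\int_0^\infty\exp\{-\lambda-\lambda(m_{ij}+a_{ij})\}\,d\lambda
$$
is positive semi-definite with unit diagonal. Write $\Gamma_{ij}=g_i^\top g_j$ with unit vectors $g_i$.

If $m_{ij}>4$ then $w_{ij}\ge1/2$, so at most $4\|W\|_{\rm F}^2$ entries of $M$ exceed $4$. Choose a row $o$ with the fewest such entries. Let $O=\{j:m_{oj}>4\}$, and let $I$ be its complement. Then
$$
k|O|\le4\|W\|_{\rm F}^2,\qquad{\rm and}\qquad m_{ij}\le16\quad{\rm for\ }i,j\in I.
$$

Consider first the block $I\times I$, and let $Z$ be the restriction of $M-A$ to it. If $y\in\bR^I$ satisfies $\sum y_i=0$ and $\sum y_iz_i=0$, then $\sum y_iy_ja_{ij}=0$ and $\sum y_iy_jm_{ij}\le0$. So $Z$ has at most $r+1$ positive eigenvalues. Write $Z=Z_+-Z_-$ for its decomposition into positive and negative parts. These have equal traces, because $Z$ has zero diagonal. Entrywise multiplication by $\Gamma$ preserves both positive semi-definiteness and trace, and it maps $Z$ to $W_{II}$. Since $|Z_{ij}|\le18|w_{ij}|$,
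$$
\|W_{II}\|_\ast\le2\,\tr(Z_+)\le2\sqrt{r+1}\,\|Z\|_{\rm F}\le36\sqrt{r+1}\,\|W\|_{\rm F}.
$$

For the remaining entries, observe that $w_{ij}=1-(2a_{ij}+1)\Gamma_{ij}$ and $2a_{ij}+1=\alpha_i^\top\beta_j$, where
$$
\alpha_i=(1+2\|z_i\|^2,\ 1,\ 2z_i),\qquad\beta_j=(1,\ 2\|z_j\|^2,\ -2z_j).
$$
Thus $w_{ij}$ is the inner product of $(1,\alpha_i\otimes g_i)$ and $(1,-\beta_j\otimes g_j)$, whose lengths are at most $\sqrt{15}$ and $\sqrt{10}$. As $\|UV^\top\|_\ast\le\|U\|_{\rm F}\|V\|_{\rm F}$, any $k_1\times k_2$ submatrix of $W$ has nuclear norm at most $13\sqrt{k_1k_2}$. The blocks $O\times(I\cup O)$ and $I\times O$ therefore contribute at most $26\sqrt{k|O|}\le52\|W\|_{\rm F}$.
\end{proof}

For the proofs of the upper bounds, fix $A\in\Dcal_n^+$ and write
$$
s_e=s(m_e,a_e),\qquad\hat s_e=s(\hat d_e,a_e),\qquad\delta_e=\bI(e\in\Omega),\qquad\eta_e=1-\xi_e^{-1},\qquad T=\sum_e\delta_e\hat s_e^2.
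$$
We have $1-a_e/x_e=\eta_e+(1-a_e/d_e)\xi_e^{-1}$. Theorem \ref{th:basic} and the inequality $2bs\le s^2/2+2b^2$ give
\begin{equation}
\label{eq:T}
T\le4\sum_e\delta_e\eta_e\hat s_e+4B,\qquad{\rm where}\quad B=\sum_e\delta_e\left(1-{a_e\over d_e}\right)^2\xi_e^{-2}.
\end{equation}
Note that $\bE B\le(1+\sigma^2)N\Delta(A,D)$. Next, let the $\zeta_e$s be independent and centered. Symmetrize by (F1), and apply Proposition \ref{pr:hull} and (F3) conditionally on the $\zeta_e$s. By Jensen's inequality,
\begin{equation}
\label{eq:width}
\bE\sup_{M\in\Dcal_n}\sum_e\zeta_es_e^j\le C\left(n\sum_e\bE\zeta_e^2\right)^{1/2},\qquad j=1,2,
\end{equation}
where the case $j=2$ also uses contraction.

The following lemma passes from the observed pairs to all pairs. The level set argument in its proof is in the spirit of Srebro, Sridharan and Tewari (2010) and Haviv and Regev (2016).

\begin{lemma}
\label{le:transfer}
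There is a random variable $Y\ge0$ with $\bE Y\le CN\rho$ such that
$$
\sum_e\pi_es_e^2\le96\sum_e\delta_es_e^2+Y\qquad{\rm for\ all\ }M\in\Dcal_n.
$$
\end{lemma}

\begin{proof}
By (\ref{eq:width}), the choice $Y=\sup_M\sum(\pi_e-\delta_e)s_e^2$ has expectation at most $C\nu\sqrt{nN}$. It remains to find a choice with $\bE Y\le Cn\log^3n$.

Let $\gamma$ range over the values $2^{-j}$ with $1\le j\le\lceil\log_2n\rceil$. By Proposition \ref{pr:hull} and Hoeffding's inequality, each vector $(s_e)$ is within $\gamma$, in every coordinate, of an average of $\lceil C\gamma^{-2}\log n\rceil$ members of $\Hcal$. For each such average, form the set of pairs on which its absolute value is at least $2\gamma$. These sets, together with the empty set, make up a nonrandom family $\Scal_\gamma$ with $\log|\Scal_\gamma|\le C\gamma^{-2}n\log^2n$. For every $M$, some $S\in\Scal_\gamma$ satisfies
$$
\{e:|s_e|\ge3\gamma\}\subset S\subset\{e:|s_e|\ge\gamma\}.
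$$
Put $Y_\gamma=\max_{S\in\Scal_\gamma}\sum_{e\in S}(\pi_e/2-\delta_e)\ge0$. Because $\bE\exp(\pi_e/2-\delta_e)\le1$, Jensen's inequality gives $\bE Y_\gamma\le\log|\Scal_\gamma|$. Moreover,
$$
\sum_e\pi_e\bI(|s_e|\ge3\gamma)\le2\sum_e\delta_e\bI(|s_e|\ge\gamma)+2Y_\gamma.
$$
For $|s|\le1$ we have $s^2\le9n^{-2}+36\sum_\gamma\gamma^2\bI(|s|\ge3\gamma)$ and $\sum_\gamma\gamma^2\bI(|s|\ge\gamma)\le4s^2/3$. The claim follows with $Y=9+72\sum_\gamma\gamma^2Y_\gamma$.
\end{proof}

The triangle inequality gives $L(\hat D,D)\le2L(\hat D,A)+2\Delta(A,D)$. By Lemma \ref{le:transfer},
\begin{equation}
\label{eq:final}
\bE L(\hat D,D)\le C\left\{\bE T/N+\rho+\Delta(A,D)\right\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:free}]
Apply (\ref{eq:width}) with $\zeta_e=\delta_e\eta_e$. By (\ref{eq:T}), $\bE T\le C\sigma\sqrt{nN}+4\bE B$. Substituting this into (\ref{eq:final}) proves the theorem.
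\end{proof}

To prove Theorem \ref{th:adapt}, we apply Theorem \ref{th:nuclear} at every scale of $A$. Let $\pi_e\equiv p$ and $r=\dim(A)$. A \emph{scale} is an integer power of two. For a scale $t$, a \emph{$t$-component} is a connected component of the graph $\{e:a_e\le t\}$. It is \emph{large} if it has at least $10\log n/p$ objects. Any two components are nested or disjoint, so fewer than $2n$ distinct sets, singletons included, occur as components. Within a $t$-component, $a_{ij}\le n^2t$. Hence $A$ belongs to the nonrandom set
$$
\Mcal=\left\{M\in\Dcal_n:\ m_{ij}\le n^{12}t\ \mbox{ for all $t$ and all $i,j$ in a common large $t$-component}\right\}.
$$

\begin{lemma}
\label{le:local}
Let $v\ge n^{-2}$, and let the $\zeta_e$s be independent and symmetric with $\bE|\zeta_e|^j\le pv^{j/2}$ for $j=1,2,3,4$. Then, with $\bar v=\min\{\sqrt v,v/p\}$,
$$
\bE\sup_{M\in\Mcal}\left\{\sum_e\zeta_es_e-p\sum_es_e^2\right\}\le Cn\left(vr\log^5n+\bar v\log^2n\right).
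$$
\end{lemma}

\begin{proof}
The scale of a pair $e$ is the $t$ with $t/2<a_e\le t$. Call $e$ \emph{minor} if the $t$-component containing it is not large. The components containing a given object are nested, so there are at most $10n\log n/p$ minor pairs.

\medskip\noindent\emph{Step 1: merging nearby objects.} We remove the dependence on the number of scales by merging very close objects, a common device in metric embedding (see, e.g., Indyk and Wagner, 2017). Let $\beta$ be the power of two in $[n^{20},2n^{20})$. A \emph{$t$-unit} is either a large $(t/\beta)$-component, or a single object lying in no such component. For $i,j$ in the same $t$-unit and $M\in\Mcal$,
\begin{equation}
\label{eq:unit}
\sqrt{a_{ij}}\le n^{-4}\sqrt t,\qquad\sqrt{m_{ij}}\le n^{-4}\sqrt t.
\end{equation}
In particular, a pair of scale $t$ joins two different $t$-units. A $t$-unit is \emph{active} if it meets a pair of scale $t$ that is not minor. It is then strictly contained in a large $t$-component, and so is not a $t'$-unit for any $t'\ge\beta t$. Each of the fewer than $2n$ possible sets is thus active at no more than $\log_2\beta$ scales.

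\medskip\noindent\emph{Step 2: forming clusters.} At each scale $t$, choose a representative from every active unit, and partition the representatives by (F4), using the embedding of $A$. The union of the units in one part is a \emph{cluster} of scale $t$. If $k_Q$ denotes the number of units in a cluster $Q$, then by Step 1,
\begin{equation}
\label{eq:count}
\sum_Qk_Q\le Cn\log n,
\end{equation}
where the sum is over the clusters of all scales. For a cluster $Q$ of scale $t$, let $E_Q$ be the set of pairs in $Q$ that have scale $t$ and are not minor. These sets are disjoint.

If a pair of scale $t$ is not minor, then by (\ref{eq:unit}) its two representatives are at squared distance at most $2t$. So it belongs to some $E_Q$ with probability $q_e\ge1/2$. Put $c_e=\bI(e\in\bigcup_QE_Q)/q_e$ for such pairs, and $c_e=1$ for minor pairs. Then $0\le c_e\le2$, and $c_e$ has mean one. By Jensen's inequality, it suffices to prove the bound with $c_e\zeta_e$ in place of $\zeta_e$, for every fixed outcome of the partitions.

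\medskip\noindent\emph{Step 3: truncation.} For $e\in E_Q$, let $\mu_e$ be the product of the sizes of the two units it joins. The sum of $1/\mu_e$ over the pairs joining two given units is at most one. Call $e\in E_Q$ \emph{exceptional} if $\zeta_e^2>\theta_Q\mu_e$, where $\theta_Q=pvk_Q/\log n$.

We spend half of the penalty $p\sum s_e^2$ on the minor and exceptional pairs, using
$$
c_e\zeta_es_e-ps_e^2/2\le2\min\{|\zeta_e|,\zeta_e^2/p\}.
$$
The right hand side has expectation at most $2p\bar v$, so the minor pairs contribute at most $20\bar vn\log n$. For $e\in E_Q$, the bounds on the third and fourth moments give
$$
\bE\left[\min\{|\zeta_e|,\zeta_e^2/p\}\,\bI(\zeta_e^2>\theta_Q\mu_e)\right]\le{pv\bar v\over\theta_Q\mu_e}={\bar v\log n\over k_Q\mu_e}.
$$
Since $\sum_{e\in E_Q}1/\mu_e\le k_Q^2$, the exceptional pairs contribute at most $C\bar vn\log^2n$ by (\ref{eq:count}).

Let $\tilde\zeta_e=c_e\zeta_e\bI(\zeta_e^2\le\theta_Q\mu_e)$ for $e\in E_Q$, and $\tilde\zeta_e=0$ for pairs in no $E_Q$. These variables are independent and symmetric. It remains to bound
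$$
J=\bE\sup_{M\in\Mcal}\left\{\sum_e\tilde\zeta_es_e-{p\over2}\sum_es_e^2\right\}.
$$

\medskip\noindent\emph{Step 4: reduction to Theorem \ref{th:nuclear}.} For a pair $e$ of scale $t$, put $R=\Lambda t$ and $w_e=(m_e-a_e)/(m_e+a_e+R)$. Both $s_e$ and $w_e$ increase with $m_e$, and the ratio of their derivatives is
$$
{2a_e\over2a_e+R}\left(1+{R\over m_e+a_e}\right)^2\le2\left(1+{R\over a_e}\right)\le6\Lambda.
$$
By contraction,
\begin{equation}
\label{eq:J}
J\le\bE\sup_{M\in\Mcal}\left\{6\Lambda\sum_e\tilde\zeta_ew_e-{p\over2}\sum_es_e^2\right\}.
\end{equation}

Given a cluster $Q$ of scale $t$, move each of its objects to the position of its representative, in the embeddings of both $A$ and $M$. Theorem \ref{th:nuclear} applies to the two resulting matrices in $\Dcal_{|Q|}$, with $R=\Lambda t$. It yields a matrix $W_Q$ with $\|W_Q\|_\ast\le C\sqrt r\|W_Q\|_{\rm F}$. This matrix is constant on each block formed by two units, and vanishes on the diagonal blocks.

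Both partial derivatives of $(x^2-y^2)/(x^2+y^2+R)$ are at most $2/\sqrt R$ in absolute value. It follows from (\ref{eq:unit}) that
\begin{equation}
\label{eq:move}
|(W_Q)_e-w_e|\le8n^{-4}\quad{\rm for\ }e\in E_Q,\qquad|(W_Q)_e|\le|s_e|+8n^{-4}\quad{\rm for\ all\ }e\subset Q.
\end{equation}
Suppose that $i$ and $j$ lie in a cluster of scale $t$. Then $i$ is in a large $t$-component and $a_{ij}\le2\Lambda t$, so $i$ and $j$ share a unit at every scale $t'\ge2\Lambda\beta t$. Each pair therefore gives a nonzero entry to at most $C\log n$ of the matrices $W_Q$, and
\begin{equation}
\label{eq:overlap}
\sum_Q\|W_Q\|_{\rm F}^2\le C\log n\left(\sum_es_e^2+n^{-6}\right).
\end{equation}

\medskip\noindent\emph{Step 5: the noise in each cluster.} Let $Y_Q$ be the symmetric $k_Q\times k_Q$ matrix whose entry for two units is the sum of $\tilde\zeta_e/\sqrt{\mu_e}$ over the pairs $e\in E_Q$ that join them. Let $V$ be the $|Q|\times k_Q$ matrix whose columns are the indicators of the units, normalized to have length one. The block structure of $W_Q$ gives
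$$
2\sum_{e\in E_Q}\tilde\zeta_e(W_Q)_e=\langle VY_QV^\top,W_Q\rangle\le\|Y_Q\|\,\|W_Q\|_\ast\le C\sqrt r\,\|Y_Q\|\,\|W_Q\|_{\rm F}.
$$
The matrix $Y_Q$ is a sum of independent centered terms, one for each $e\in E_Q$, of norm at most $2\sqrt{\theta_Q}$. The sum of their expected squares is diagonal, with entries at most $4pvk_Q$. By (F5), $\bE\|Y_Q\|^2\le Cpvk_Q\log n$. Hence $\sum_Q\bE\|Y_Q\|^2\le Cpvn\log^2n$ by (\ref{eq:count}).

Now (\ref{eq:move}), (\ref{eq:overlap}) and the Cauchy--Schwarz inequality show that, for all $M\in\Mcal$,
$$
6\Lambda\sum_e\tilde\zeta_ew_e\le{p\over2}\left(\sum_es_e^2+n^{-6}\right)+{C\Lambda^2r\log n\over p}\sum_Q\|Y_Q\|^2+C\Lambda n^{-4}\sum_e|\zeta_e|.
$$
Substitution into (\ref{eq:J}) gives $J\le n^{-6}+C\Lambda^2vrn\log^3n+C\Lambda n^{-2}\sqrt v$. This is at most $Cvrn\log^5n$, because $v\ge n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
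We first show that $\hat D\in\Mcal$ with probability at least $1-Cn^{-3}$. On a large component with $k$ objects, the graph $\Omega$ is disconnected with probability at most
$$
\sum_{1\le j\le k/2}n^j\exp(-pjk/2)\le\sum_{j\ge1}n^{-4j}\le2n^{-4}.
$$
Also, $\bP(x_e>n^6a_e)\le n^{-5}$ by Markov's inequality. So with probability at least $1-Cn^{-3}$, the graph $\Omega$ is connected on every large component and $x_e\le n^6a_e$ for all $e$. On this event, an observed pair inside a large $t$-component satisfies $\hat d_e\le|\Omega|x_e\le n^{10}t$ by Theorem \ref{th:basic}. Any two objects of the component are joined by a path of fewer than $n$ such pairs, so $\hat d_{ij}\le n^{12}t$, as required.

Let
$$
S=\sup_{M\in\Mcal}\left\{4\sum_e\delta_e\eta_es_e-{p\over192}\sum_es_e^2\right\},
$$
which is nonnegative because $A\in\Mcal$. When $\hat D\in\Mcal$, inequality (\ref{eq:T}) and Lemma \ref{le:transfer} give $T\le S+T/2+Y/192+4B$. In any case $T\le n^2$. Therefore
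$$
\bE T\le2\bE S+\bE Y+8\bE B+C/n.
$$
Symmetrize $S$ by (F1), and apply Lemma \ref{le:local} with $\zeta_e=1536\,\epsilon_e\delta_e\eta_e$ and $v=(1536\,\sigma)^2$. This gives
$$
\bE S\le Cn\left(\sigma^2r\log^5n+\min\{\sigma,\sigma^2/p\}\log^2n\right)\le Cn\left(\sigma^2r\log^5n+\bI(p<1)\log^3n\right),
$$
where we used $\sigma\le1+\sigma^2$ when $p<1$. Finally, $N\rho\le\bI(p<1)\,n\log^3n$, $1/n\le n\sigma^2$ and $N\ge pn^2/3$. The theorem follows from (\ref{eq:final}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We use Assouad's method (see Tsybakov, 2009). The configuration depends on independent uniform signs, and each sign is assigned its own set of pairs. Fix all signs but one. Let $D^\pm$ be the two resulting matrices, and $P^\pm$ the laws of the data. By the triangle inequality for $|s|$, every pair satisfies
\begin{equation}
\label{eq:assouad}
{1\over2}\left\{\bE^+s(\tilde d_e,d_e^+)^2+\bE^-s(\tilde d_e,d_e^-)^2\right\}\ge{1\over4}\,s(d_e^+,d_e^-)^2\int\min(dP^+,dP^-).
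\end{equation}
For any set $E_0$ of pairs, none of them is observed with probability $(1-p)^{|E_0|}$. Independence and Pinsker's inequality thus give
\begin{equation}
\label{eq:affinity}
\int\min(dP^+,dP^-)\ge(1-p)^{|E_0|}\left(1-\sqrt{{\rm KL}/2}\right),\qquad{\rm KL}={p\over2\sigma^2}\sum_{e\notin E_0}\log^2{d_e^+\over d_e^-}.
\end{equation}
Summing (\ref{eq:assouad}) over the assigned pairs and averaging over the signs bounds the maximal risk from below. Both of our constructions involve a length $H$, and $o(1)$ refers to $H\to\infty$ with all else fixed.

\medskip\noindent\emph{Points on a line.} Divide the objects into groups of size $g$, of which the last may be incomplete. Place the $j$th object of the $l$th group at $lH^{g+1}+H^j(1+\alpha\epsilon_{lj})$, where $0<\alpha\le1/2$. Assign to $\epsilon_{lj}$ the $j-1$ pairs that join this object to earlier members of its group. Changing $\epsilon_{lj}$ from $-1$ to $1$ multiplies $d_e$ by $(1+\alpha)^2/(1-\alpha)^2+o(1)$ on the assigned pairs, and by $1+o(1)$ on all other pairs.

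Take first $g=n$, $E_0=\emptyset$ and $\alpha=c_0\sigma/\sqrt{pn}$, where $c_0$ is a small constant. Then ${\rm KL}\le1/2$ for large $H$, and every pair is assigned. The risk is at least $c\sigma^2/(pn)$.

If $p\le1/2$, take instead $g=\lfloor1/p\rfloor\in[2,n]$ and $\alpha=1/2$, and let $E_0$ be the set of pairs assigned to the sign in question. Then ${\rm KL}=o(1)$ and $(1-p)^{|E_0|}\ge1/4$. At least $n(g-1)/4$ pairs are assigned, so the risk is at least $c/(pn)$.

\medskip\noindent\emph{Higher dimensions.} Put $\kappa=\min\{r,\sqrt{pn}/\sigma\}$. It remains to prove the bound $c\sigma^2\kappa/(pn)$. By the first construction, we may assume that $\kappa$ exceeds a large constant. Let
$$
k=\lfloor\kappa/4\rfloor,\qquad g=k\lceil\sigma^2k/p\rceil,\qquad\alpha^2={c_0\sigma^2k\over pg}.
$$
Then $g\le k+\sigma^2k^2/p\le n/2$, $pg\le k+k^2$ and $\alpha^2\le c_0/k$. Call two vectors in $\{\pm k^{-1/2}\}^k$ \emph{close} if their squared distance is less than one. By Hoeffding's inequality, two independent uniform vectors are close with probability at most $\exp(-k/8)$. We can therefore fix $b_1,\ldots,b_g\in\{\pm k^{-1/2}\}^k$ with at most $g^2\exp(-k/8)$ close ordered pairs of distinct indices.

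Form $\lfloor n/(2g)\rfloor$ groups of $2g$ objects in $\bR^k\times\bR^k$. For each coordinate vector $f_l$ of $\bR^k$, a group has $g/k$ anchors at $(f_l,0)$. It also has $g$ movable points $(\alpha\epsilon_i,b_i)$, where $\epsilon_i\in\{\pm1\}^k$ and each group has its own signs. Append one more coordinate. Its values are distinct, differ by at most $1/H$ within a group, and differ by at least $H$ otherwise. Leftover objects are treated as groups of one, with their other coordinates equal to zero. The dimension is at most $2k+1\le r$.

Assign to $\epsilon_{il}$ the $g/k$ pairs that join the $i$th movable point to the anchors at $(f_l,0)$ in its group. On these pairs, $d_e^\pm=2+k\alpha^2\mp2\alpha+o(1)$. The distances to the other anchors do not depend on $\epsilon_{il}$, and the squared distances to the other movable points change by $4\alpha^2$. Let $E_0$ consist of the pairs of movable points $\{i,j\}$ in the group for which $b_j$ is close to $b_i$. Then, for small $c_0$ and large $H$,
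$$
{\rm KL}\le{Cp\over\sigma^2}\left({g\alpha^2\over k}+g\alpha^4\right)+o(1)\le Cc_0+o(1)\le{1\over2}.
$$
The average over $i$ of $p|E_0|$ is at most $(k+k^2)\exp(-k/8)\le1/2$. So the lower bound in (\ref{eq:affinity}) averages to at least $1/4$. At least $ng/4$ pairs are assigned, and each has $|s(d_e^+,d_e^-)|\ge c\alpha$. The risk is therefore at least $cg\alpha^2/n$, which is of order $\sigma^2\kappa/(pn)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:approx}]
Let $\phi(u)=u-1-\log u$. Then $\phi(u)=(\sqrt u-1)^2+2\phi(\sqrt u)\ge(\sqrt u-1)^2\ge s(u,1)^2/2$. By (\ref{eq:kkt}),
$$
F(M)-F(\hat D)=\sum_{e\in\Omega}(m_e-\hat d_e)\left({1\over x_e}-{1\over\hat d_e}\right)+\sum_{e\in\Omega}\phi\left({m_e\over\hat d_e}\right)\ge{1\over2}\sum_{e\in\Omega}s(m_e,\hat d_e)^2.
$$
Hence $\sum_e\delta_es(m_e,a_e)^2\le2T+4\gamma|\Omega|$. By Lemma \ref{le:transfer}, inequality (\ref{eq:final}) holds for $M$ with $C\gamma$ added, and the bounds on $\bE T$ already obtained prove the first claim.

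For the second, write $\hat d_e=\langle\hat K,B_e\rangle$ with $\hat K\succeq0$. Then $\langle\hat K,G_M\rangle\le(1+\gamma)\langle\hat K,G_X\rangle=(1+\gamma)|\Omega|$. By Jensen's inequality,
\[
F(M)-F(\hat D)=\sum_{e\in\Omega}\log{\hat d_e\over m_e}\le|\Omega|\log{\langle\hat K,G_M\rangle\over|\Omega|}\le\gamma|\Omega|.\qedhere
\]
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{15pt}\setlength{\itemindent}{-15pt}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Alon, N., Avdiukhin, D., Elboim, D., Fischer, O. and Yaroslavtsev, G. (2024). Optimal sample complexity of contrastive learning. \emph{ICLR}.
\item Barnes, D., Petr, J., Portier, J., Randall Shaw, B. and Sergeev, A. (2024). Reconstructing almost all of a point set in $\bR^d$ from randomly revealed pairwise distances. arXiv:2401.01882.
\item Charikar, M., Chekuri, C., Goel, A., Guha, S. and Plotkin, S. (1998). Approximating a finite metric by a small number of tree metrics. \emph{FOCS}.
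\item Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.}, 43.
\item Chen, L. and Buja, A. (2013). Stress functions for nonlinear dimension reduction, proximity analysis, and graph drawing. \emph{J. Mach. Learn. Res.}, 14.
\item Deza, M. and Laurent, M. (1997). \emph{Geometry of Cuts and Metrics}. Springer.
\item Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18.
\item Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. \emph{SODA}.
\item Indyk, P. and Wagner, T. (2017). Near-optimal (Euclidean) metric compression. \emph{SODA}.
\item Johnson, W. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26.
\item Kelner, J., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Matrix completion in almost-verification time. arXiv:2308.03661.
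\item Kleinberg, J., Slivkins, A. and Wexler, T. (2009). Triangulation and embedding using small sets of beacons. \emph{J. ACM}, 56.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, Y. and Sun, X. (2025). Euclidean distance matrix completion via asymmetric projected gradient descent. arXiv:2504.19530.
\item Lu, F., Kele\c{s}, S., Wright, S. and Wahba, G. (2005). Framework for kernel regularization with application to protein clustering. \emph{Proc. Natl. Acad. Sci.}, 102.
\item Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.}, 4.
\item Patwari, N., Hero, A., Perkins, M., Correal, N. and O'Dea, R. (2003). Relative location estimation in wireless sensor networks. \emph{IEEE Trans. Signal Process.}, 51.
\item Ramsay, J. (1977). Maximum likelihood estimation in multidimensional scaling. \emph{Psychometrika}, 42.
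\item Rieping, W., Habeck, M. and Nilges, M. (2005). Modeling errors in NOE data with a log-normal distribution improves the quality of NMR structures. \emph{J. Am. Chem. Soc.}, 127.
\item Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. \emph{COLT}.
\item Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. \emph{NIPS}.
\item Tasissa, A. and Lai, R. (2019). Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion. \emph{IEEE Trans. Inform. Theory}, 65.
\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12.
\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\item Vandenberghe, L., Boyd, S. and Wu, S.-P. (1998). Determinant maximization with linear matrix inequality constraints. \emph{SIAM J. Matrix Anal. Appl.}, 19.
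\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Vishwanath, S. and Arias-Castro, E. (2025). Minimax optimality of classical scaling under general noise conditions. arXiv:2502.00947.
\item Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133.
\item Zhang, L., Wahba, G. and Yuan, M. (2016). Distance shrinkage and Euclidean embedding via regularized kernel estimation. \emph{J. R. Stat. Soc. B}, 78. arXiv:1409.5009.
\end{list}}

\end{document}
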